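\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Counting sphere packings in Hamming space with finitely many loop corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We count the packings of $N$ hard spheres of odd diameter $d\sim\delta n$ in the binary Hamming space of dimension $n$. Here $N$ lies between the Gilbert-Varshamov bound and $cn$ times that bound, for a small $c=c(\delta)>0$. For $0.1101\le\delta<1/2$ we prove that the Bethe entropy and finitely many resummed loop corrections give the number of packings, which is doubly exponential in $n$, within a factor $1+o(1)$. For $0.39\le\delta<1/2$ the ring diagrams suffice, and the result is a closed product formula for the number of binary codes of a given size. For smaller $\delta$ the expansion holds with a weaker error bound. We also show that it can fail at a larger linear density. For an interval of $\delta$ containing $1/5$, with $n\equiv7\pmod 8$ and $d\equiv3\pmod 4$, packings derived from a doubly-even self-dual code have more entropy than any finite loop order predicts, while the predicted entropy of unlabeled packings is still positive.
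\end{abstract}

\maketitle

\section{Introduction}\label{S0}
A binary error-correcting code is a packing of hard spheres in the Hamming space. At a fixed relative distance, the Gilbert-Varshamov (GV) bound \cite{GV} gives the best known exponential rate of such packings. It can be exceeded by a factor of order $n$, the dimension of the space \cite{JV,lin}. Much less is known about how many packings there are at these densities. An asymptotic formula is classical for diameter two \cite{KS}, and container methods give upper bounds for larger diameters \cite{DMZ}.

Statistical mechanics offers a prediction. The virial series converges up to a constant fraction of the GV density \cite{PS}. Frisch and Percus \cite{FP} argued that, in high Euclidean dimensions, a resummation of the ring diagrams continues the liquid beyond the range of that series. Parisi and Zamponi \cite{PZ} carried this picture to the Hamming space. They found that the liquid entropy becomes negative at order $n$ times the GV density, and conjectured a phase transition. The cavity method leads to the same liquid \cite{RZ}.

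Ramezanpour and Moghimi-Araghi \cite{RM} raised the question of how accurate the Bethe approximation is here, since every pair of spheres interacts and loops are everywhere. They wrote an exact tree representation of the entropy and recovered the Bethe value from several approximate solutions. Exact representations, including the general loop series of Ref.~\cite{CC}, do not by themselves control the error of a truncation.

In this paper we control that error at small linear densities and odd diameters. When the rate is below one half, the error in the total entropy tends to zero, although the entropy is exponentially large. The closest rigorous results we know are the spectral gap estimates of Refs.~\cite{BCDP,KKO,CCCYZ} and the theorem of G\"obel et al.\ \cite{GJMPPS} that Euclidean hard spheres have a unique Gibbs state and an analytic pressure up to a linear density. The spectral gap is one of our inputs. The strategy of combining concentration with an exact hierarchy of equations comes from random matrix theory \cite{BG}.

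We first state the problem and the results. Section \ref{S1} bounds the weights of loopy graphs and sets up the hierarchy, and Sec.~\ref{S2} solves it. Section \ref{S3} constructs the inhomogeneous packings, and Sec.~\ref{S4} concludes. Appendices \ref{app1} and \ref{app2} contain the spectral estimates.

\subsection{The problem statement}\label{S01}
We identify $\{0,1\}^n$ with $\mathbb F_2^n$, write $|x|$ for the Hamming weight, and put $A(x)=\mathbb I(|x|<d)$. A sphere excludes $V=\sum_xA(x)$ points, which is a fraction $v=V/2^n$ of the space. The GV bound is $1/v$, and $\varphi=Nv$ is the reduced density. The partition function of $N$ labeled spheres is
\begin{align}
Z_n(N,d)=\sum_{x_1,\dots,x_N}\prod_{i<j}\bigl(1-A(x_i+x_j)\bigr)=e^{S_n(N,d)}.
\end{align}
Thus $Z_n(N,d)/N!$ is the number of binary codes of size $N$ and minimum distance at least $d$. The liquid solution of loopy belief propagation gives \cite{RZ,RM}
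\begin{align}\label{bethe}
S_n^{LBP}(N,d)=nN\ln2+\binom N2\ln(1-v).
\end{align}
Throughout, $n\to\infty$ and $d/n\to\delta\in(0,1/2)$. Then $V=e^{nH(\delta)+o(n)}$, where $H$ is the binary entropy in natural units.

We identify a function on $\mathbb F_2^n$ with the operator of convolution by it. The operator $P=A/V$ has eigenvalues $\mu_j$ with multiplicities $\binom nj$. Here $\mu_0=1$, and for $1\le j\le n$,
\begin{align}\label{mu}
\mu_j=\frac1V\sum_i(-1)^i\binom{j-1}{i}\binom{n-j}{d-1-i}.
\end{align}

A connected simple graph $G$ with $k$ vertices and edge set $E$ has $l(G)=|E|-k+1$ loops. Its weight is
\begin{align}\label{weight}
w(G)=V^{1-k}\sum_{x_1=0,\ x_2,\dots,x_k}\ \prod_{ij\in E}A(x_i+x_j).
\end{align}
For $l\ge1$, the $l$-loop correction is the sum of the Mayer diagrams with $l$ loops,
\begin{align}\label{Bl}
B_l(\varphi)=\sum_{G\ \text{2-connected},\ l(G)=l}\frac{(-1)^{|E|}\varphi^{k}}{|\mathrm{Aut}\,G|}\,w(G),
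\end{align}
where $G$ runs over isomorphism classes. This series converges for $|\varphi|<1$, and we continue it by the usual summation of chains \cite{HM}. For $l=1$ the graphs are cycles, with $w(C_k)=v\tr P^k$, so
\begin{align}\label{B1}
B_1(\varphi)=-\frac v2\sum_{j=0}^n\binom nj g(\varphi\mu_j),\qquad g(x)=\ln(1+x)-x+\frac{x^2}2.
\end{align}
For $l\ge2$, call $G$ reduced if no two of its vertices of degree two are adjacent. A reduced graph has at most $5l-5$ vertices. Every graph in Eq.~(\ref{Bl}) arises from a unique reduced graph by lengthening the paths through its vertices of degree two. The sum over the length of one path produces
\begin{align}
R=(1+\varphi P)^{-1}.
\end{align}
Hence $B_l$ equals the \emph{finite} sum (\ref{Bl}) over reduced graphs, with $A$ replaced by $AR$ on one edge at each vertex of degree two. For example, with $h=\varphi PRA$,
\begin{align}
B_2(\varphi)=\frac{\varphi^2}{V}\sum_y\Bigl(\frac1{12}h(y)^3-\frac14A(y)h(y)^2\Bigr).
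\end{align}

\subsection{Summary of the results}\label{S02}
Let $\delta_*=0.11002\ldots$ be the solution of $H(\delta_*)=\frac12\ln2$ in $(0,1/2)$.

\begin{theorem}\label{T1}
Let $0<\delta<1/2$ and $0<\epsilon<1$. There are $c>0$ and $L_0$, depending only on $\delta$ and $\epsilon$, with the following property. Fix $L\ge L_0$ and let $d$ be odd with $d/n\to\delta$. Then, uniformly for $1\le\varphi=Nv\le cn$,
\begin{align}\label{main}
S_n(N,d)=S_n^{LBP}(N,d)-\frac12\sum_{j=1}^n\binom njg(\varphi\mu_j)+\frac1v\sum_{l=2}^LB_l(\varphi)+O(NV^{-1+\epsilon})+o(1).
\end{align}
In particular, if $\delta>\delta_*$ and $\epsilon$ is small enough, the total error is $o(1)$.
\end{theorem}

\begin{corollary}\label{C1}
For $0.39\le\delta<1/2$ there is $c>0$ such that, for odd $d$ with $d/n\to\delta$ and uniformly for $1\le\varphi\le cn$,
\begin{align}\label{closed}
Z_n(N,d)=(1+o(1))\,2^{nN}(1-v)^{\binom N2}\prod_{j=1}^n\left(\frac{e^{\varphi\mu_j-\varphi^2\mu_j^2/2}}{1+\varphi\mu_j}\right)^{\binom nj/2}.
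\end{align}
The product is doubly exponentially small in $n$.
\end{corollary}

\begin{theorem}\label{T2}
Let $n\equiv7\pmod8$, $d\equiv3\pmod4$, $d/n\to\delta\in(0,1/2)$ and $Nv/n\to\tilde v$. Put $\chi=2\delta^2/(\delta^2+(1-\delta)^2)$. If $0<\chi\tilde v<H(\delta)-\frac12\ln2$, then
\begin{align}\label{crystal}
S_n(N,d)\ge nN\Bigl(\frac12\ln2-\chi\tilde v-o(1)\Bigr).
\end{align}
Consequently, if $(1-2\chi)\tilde v>\ln2$ and $\tilde v<2H(\delta)$, then for every fixed $L$ the entropy exceeds the right side of Eq.~(\ref{main}) by a positive multiple of $nN$. For $\delta=1/5$ this happens when $0.907\le\tilde v\le1$.
\end{theorem}

The restrictions in these statements can be read as follows.
\begin{itemize}
\item The Bethe entropy of unlabeled packings is $nN(H(\delta)-\tilde v/2+o(1))$. For $\tilde v>2H(\delta)$ it predicts a positive number of codes that tends to zero. The linear range of Theorem \ref{T1} is therefore optimal up to the value of $c$. Theorem \ref{T2} gives a failure strictly before $\tilde v=2H(\delta)$.
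\item For even $d$ we have $\mu_n\to-(1-2\delta)$. This is the instability toward the even sublattice found in Refs.~\cite{PZ,RZ}, and $R$ then has a pole at a bounded density.
\item The complete bipartite graph $K_{2,m}$ has weight at least $1/V$ for every $m$. So estimates of individual diagrams cannot give an error below $N/V$ at a fixed loop order. This is the origin of $\delta_*$.
\end{itemize}

\section{An exact hierarchy for the correlations}\label{S1}
In Secs.~\ref{S1} and \ref{S2}, $d$ is odd and $n$ is large. We write $f\lesssim f'$ for $|f|\le e^{o(n)}f'$, uniformly in the density. Constants $C$ do not depend on $n$ or on the density.

\subsection{Weights of loopy graphs}\label{S11}
Let $\tau=1-2\delta$ and
\begin{align}\label{I}
I(x)=\ln2-H\Bigl(\frac{1-x}2\Bigr)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.
\end{align}
Then $v=e^{-nI(\tau)+o(n)}$, and $I(x)/x^2$ is strictly increasing on $(0,1]$. The relative overlap of two excluded balls is $\omega(y)=\sum_xP(x)A(x+y)$. For $0<\alpha<\delta$ define
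\begin{align}
\omega=\max_{|y|>\alpha n}\omega(y),\qquad \sigma=\frac{|\{y:|y|\le\alpha n\}|}{V}.
\end{align}
The following facts are proved in Appendix \ref{app1}.

\begin{lemma}\label{L1}
(i) There is $\kappa=\kappa(\delta)>0$ such that $\mu_j\ge-e^{-\kappa n}$ for all $j$.

(ii) $\limsup n^{-1}\ln\omega<-\frac{\alpha}{1-\alpha}I(\tau)$.

(iii) For complex $\varphi$ within distance $1/2$ of $[0,2n]$, the kernel $R$ is analytic in $\varphi$ and $\sum_s|R(s)|\le e^{O(\ln^2n)}$.
\end{lemma}

By (iii), inserting $R$ amounts to shifting a ball, at a subexponential cost. We therefore let $w_s(G)$ denote the weight (\ref{weight}) with the factors $A(x_i+x_j+s_{ij})$, for arbitrary shifts $s_{ij}\in\mathbb F_2^n$.

\begin{lemma}\label{L2}
If $G$ is a connected simple graph with $k$ vertices and $l$ loops, then $w_s(G)\le\omega^{\lceil\sqrt l\rceil}+k\sigma$.
\end{lemma}

\begin{proof}
Order the vertices so that each one except the first has an earlier neighbor. Call a vertex closing if it has at least two earlier neighbors. We claim that some such order has at least $\sqrt l$ closing vertices. The numbers of earlier neighbors of the closing vertices, each diminished by one, add up to $l$. So if our order has fewer than $\sqrt l$ closing vertices, some vertex $u$ has more than $\sqrt l+1$ earlier neighbors. The predecessors of $u$ induce a connected graph. Reorder them, starting at a neighbor of $u$, so that each later one has an earlier neighbor among them. Insert $u$ in second place. Every other predecessor adjacent to $u$ is now closing, which proves the claim.

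For each closing vertex fix two earlier neighbors. They confine it to the intersection of two balls. Placing the vertices in order shows that the configurations in which all these pairs of centers are more than $\alpha n$ apart contribute at most $\omega^{\lceil\sqrt l\rceil}$.

In any other configuration, one of the at most $k$ chosen pairs $i,j$ has $x_i+x_j$ in a prescribed set of size $\sigma V$. Take a spanning tree of $G\cup\{ij\}$ that contains $ij$. It shows that there are at most $\sigma V\cdot V^{k-2}$ such configurations for each pair.
\end{proof}

We now fix the constants of Theorem \ref{T1}, in this order.
\begin{itemize}
\item Choose $\alpha$ so that $\sigma\le V^{-1+\epsilon/8}$.
\item Decrease $\kappa$ so that also $\omega+\sigma\le e^{-\kappa n}$ and $v\le e^{-\kappa n}$. Put $\eta=e^{-\kappa n/5}$.
\item Choose an integer $k_0$ with $\eta^{k_0}\le2^{-n}$, so that $\eta^{k_0}\le\sigma$. Put $L_0=3k_0^2$.
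\item Choose $c<1$ so that $\Lambda=e^{2cn}$ satisfies $\Lambda\le e^{\kappa n/20}$ and $\Lambda^{L_0}\le V^{\epsilon/8}$.
\end{itemize}
Finally, fix $L\ge L_0$ and put $\mathcal E=V^{-1+\epsilon/2}$.

Let $\gamma_l=e^{-\kappa n\sqrt l}+\sigma$. Then $\gamma_l\gamma_{l'}\le C\gamma_{l+l'}$. Apply Lemmas \ref{L1} and \ref{L2} to the reduced graphs, and to $B_1'=-\frac12\varphi^2v\tr(P^3R)$, which is a sum of shifted triangles. Together with Cauchy's estimate this gives
\begin{align}\label{Bbound}
B_l,\ B_l',\ B_l'',\ B_l'''\lesssim\gamma_l
\end{align}
on the set $\mathcal D$ of points at distance less than $1/4$ from $[0,2n]$. Define
\begin{align}\label{zeta}
B=\sum_{l=1}^LB_l,\qquad\zeta=e^{-B'(\varphi)},\qquad z(\varphi)=\varphi e^{\varphi}\zeta.
\end{align}
For $0\le l\le L$, let $\zeta_l$ be the coefficient of $\hbar^l$ in $\exp(-\sum_j\hbar^jB_j')$. Define $\zeta_{L+1}$ by $\zeta=\sum_{l=0}^{L+1}\zeta_l$. Expanding the exponential to order $L$ shows that $\zeta_0=1$ and that $\zeta_l\lesssim\gamma_l$ for $1\le l\le L+1$.

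\subsection{The equations}\label{S12}
Let $0<\varphi_0\le cn+1$, $z=z(\varphi_0)$ and $\lambda=z/V$. Note that $1+z\le\Lambda$. Let $X$ be a random unlabeled packing, chosen with probability $\lambda^{|X|}/\Xi$. Write $\xi_y=\prod_{x\in X}(1-A(x+y))$ for the indicator that $y$ is free. The weights satisfy the insertion identity
\begin{align}\label{ins}
\E\sum_{y\in X}f(y,X\setminus y)=\lambda\sum_y\E\,\xi_yf(y,X).
\end{align}
Put $p=\E\xi_0$ and $r=zp=v\E|X|$. A union bound gives $1-p\le r$, so
\begin{align}
M_y:=\xi_y/p\le1+z\le\Lambda.
\end{align}

To fix the number of spheres later, we allow a small phase $\theta$. If $\varphi_0<1$ we take only $\theta=0$ and $\varphi=\varphi_0$. If $\varphi_0\ge1$ we take $|\theta|\le e^{-\kappa n/4}$ and $\varphi=\varphi_\theta$, the solution starting at $\varphi_0$ of
\begin{align}\label{ode}
\frac{d\varphi_\theta}{d\theta}=\frac{\mathrm i\varphi_\theta}{1+\varphi_\theta-\varphi_\theta B''(\varphi_\theta)}.
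\end{align}
Then $z(\varphi)=ze^{\mathrm i\theta}$ and $|\varphi-\varphi_0|\le2|\theta|$. Put $q=re^{\mathrm i\theta}/\varphi=pe^\varphi\zeta$.

Introduce commuting variables $a_y$, one for each point of the space. For a function $W$ of $X$, define a linear functional by
\begin{align}\label{func}
\langle a_{y_1}\cdots a_{y_k}\rangle_W=\E\Bigl[W\prod_{i}qM_{y_i}\Bigr]\prod_{i<j}\bigl(1-A(y_i+y_j)\bigr).
\end{align}
It vanishes on monomials with a repeated variable, so it extends to entire functions of $a$. We omit the subscript when $W=e^{\mathrm i\theta|X|}$. For $\theta=0$, Eq.~(\ref{func}) then gives the correlation functions divided by $(\varphi/V)^k$.

Let $W_t=e^{\mathrm i\theta|X|}\prod_{y\in X}(1-tA(x+y))$ for $0\le t\le1$. Expand this product, apply Eq.~(\ref{ins}) repeatedly, and use $\lambda e^{\mathrm i\theta}\xi_y=\varphi qM_y/V$. For every polynomial $F$ we obtain
\begin{align}\label{expo}
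\langle F\rangle_{W_t}=\langle e^{-t\varphi(Pa)_x}F\rangle.
\end{align}
Put $b_y=a_y-1$ and $\beta_x=(Pb)_x$. Let $\Theta_x$ be the substitution $a_y\mapsto(1-A(x+y))a_y$, that is,
\begin{align}\label{Theta}
\Theta_xb_y=b_y-A(x+y)b_y-A(x+y).
\end{align}
Since $W_1=e^{\mathrm i\theta|X|}\xi_x$, Eq.~(\ref{expo}) gives the Kirkwood-Salsburg equations \cite{Ru} in the form
\begin{align}\label{KSeq}
\langle a_xF\rangle=\zeta\langle e^{-\varphi\beta_x}\Theta_xF\rangle.
\end{align}
The term linear in $\beta_x$ has the large coefficient $\varphi$, so direct iteration does not help. We move this term to the left and invert $1+\varphi P$ in the variable $x$:
\begin{align}\label{rule}
\langle b_xF\rangle=\sum_sR(s)\Bigl\langle\bigl(\zeta e^{-\varphi\beta_{x+s}}\Theta_{x+s}-1+\varphi\beta_{x+s}\bigr)F\Bigr\rangle.
\end{align}

\section{Solving the hierarchy}\label{S2}
Iterating Eq.~(\ref{rule}) produces terms with many loops or with many factors $b$. Lemma \ref{L2} controls the first kind. We begin with the second.

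\subsection{Fluctuations of the free volume}\label{S21}
For a free point $y$, let $\nabla_yf=f(X\cup y)-f(X)$. Lemma \ref{L1}(i) implies the Poincar\'e inequality
\begin{align}\label{poinc}
\Var f\le2\lambda\sum_y\E\,\xi_y(\nabla_yf)^2.
\end{align}
This implication is known \cite{KKO,CCCYZ}, and Appendix \ref{app2} recalls its proof.

Call $u$ a test function with center $x$ if $0\le u(y)\le P(x+y)$ for all $y$. Put $Y_u=\sum_yu(y)M_y$ and $m_u=\E Y_u=\sum_yu(y)\le1$. With $A_y=A(y+\cdot)$ we have
\begin{align}\label{incr}
-\nabla_yY_u=Y_{uA_y},\qquad0\le Y_{uA_y}\le\min\{Y_u,\ \Lambda\omega(x+y)\}.
\end{align}
Since $\sum_y\omega(y)=V$, we have $\sum_y\omega(y)^2\le(\omega+\sigma)V$. Hence, for every $X$,
\begin{align}\label{carre}
\lambda\sum_y\xi_y(\nabla_yY_u)^2\le\Lambda^3(\omega+\sigma)\le\eta^4.
\end{align}

\begin{lemma}\label{L3}
We have $|q-1|\le\eta$. For each fixed integer $k\ge0$ and every test function $u$,
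\begin{align}\label{mom}
\E(Y_u-m_u)_+^k\le C\eta^k,\qquad\E(m_u-Y_u)_+^k\le C(\eta^k+\Lambda\sigma).
\end{align}
\end{lemma}

\begin{proof}
Equations (\ref{poinc}) and (\ref{carre}) give $\Var Y_u\le2\eta^4$, which settles $k\le2$. For $k\ge3$ we iterate the Poincar\'e inequality, as in Ref.~\cite{AS}.

The function $U=(Y_u-m_u)_+$ does not increase under insertion. So $|\nabla_yU^{k/2}|\le\frac k2U^{k/2-1}|\nabla_yY_u|$, and
\[
\E U^k\le(\E U^{k/2})^2+C\eta^2\E U^{k-2}.
\]
Now take $U=(m_u-Y_u)_+\le1$. If $|x+y|>\alpha n$, then $|\nabla_yY_u|\le\Lambda\omega\le\eta$, and $|\nabla_yU^{k/2}|\le\frac k2(U+\eta)^{k/2-1}|\nabla_yY_u|$. For the other $\sigma V$ points $y$ we use $|\nabla_yU^{k/2}|\le1$. Thus
\[
\E U^k\le(\E U^{k/2})^2+C\eta^2\E(U+\eta)^{k-2}+2\Lambda\sigma.
\]
In both cases $(\E U^{k/2})^2\le(\E U^{k-1})^{k/(k-1)}$, and Eq.~(\ref{mom}) follows by induction.

Let $\Pi_t=\prod_{y\in X}(1-tA(y))$ and $f(t)=\E\Pi_t$. Equation (\ref{ins}) gives $f'=-r\E[\Pi_tY_P]$, so $|f'+rf|\le\sqrt2\,r\eta^2$. As $f(0)=1$ and $f(1)=p$, we get $|p-e^{-r}|\le\sqrt2\,\eta^2$. Since $1/p\le\Lambda$, it follows that $z=r/p=re^r(1+o(\eta))$. By Eq.~(\ref{Bbound}), also $z=\varphi_0e^{\varphi_0}(1+o(\eta))$. The quantities $\ln(r/\varphi_0)$ and $r-\varphi_0$ have the same sign, so $r/\varphi_0=1+o(\eta)$. Finally $\theta=o(\eta)$, and hence $q=1+o(\eta)$.
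\end{proof}

\begin{lemma}\label{L4}
For fixed $k\ge L_0$, any test functions $u_1,\dots,u_k$ and any $W$,
\begin{align}
\Bigl|\Bigl\langle\prod_{i=1}^k\sum_yu_i(y)b_y\Bigr\rangle_W\Bigr|\le C\Lambda\sigma\max|W|.
\end{align}
\end{lemma}

\begin{proof}
Expand the last product of Eq.~(\ref{func}) over graphs $J$ on $\{1,\dots,k\}$. Let $J^+$ be the set of nonisolated vertices of $J$. The bracket equals
\[
\sum_J(-1)^{|E(J)|}q^{|J^+|}\,\E\Bigl[W\,T_J\prod_{i\notin J^+}(qY_{u_i}-m_{u_i})\Bigr],
\]
where
\[
T_J=\sum_{(y_i)_{i\in J^+}}\prod_{i\in J^+}u_i(y_i)M_{y_i}\prod_{ij\in E(J)}A(y_i+y_j).
\]
We may assume $|W|\le1$. The integrand is at most $(3\Lambda)^k$. By Eq.~(\ref{mom}), the event that some $Y_{u_i}$ exceeds $2$ has probability at most $C\eta^{k+k_0}$, so it contributes at most $C\eta^{k_0}$.

Off this event, each vertex summed without its edges contributes a bounded factor. Also, deleting factors $A$ can only increase $T_J$. At least one of the following cases occurs.
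\begin{itemize}
\item $J$ has $k_0$ isolated vertices. Each has $|qY_u-m_u|\le2|Y_u-m_u|+\eta$. H\"older's inequality and Eq.~(\ref{mom}) bound the term by $C(\eta^{k_0}+\Lambda\sigma)$.
\item $J$ has $k_0$ disjoint edges. For each such edge $ij$, separate the points $y$ within $\alpha n$ of the center of $u_j$. Equation (\ref{incr}) gives $\sum_yu_i(y)M_yY_{u_jA_y}\le2\Lambda\omega+2\Lambda\sigma\le\eta$. The term is at most $C\eta^{k_0}$.
\item $J$ has a vertex $i$ with $k_0$ neighbors $j$. Separate the points within $\alpha n$ of one of their centers. This gives $\sum_yu_i(y)M_y\prod_jY_{u_jA_y}\le2(\Lambda\omega)^{k_0}+k_02^{k_0}\Lambda\sigma$.
\end{itemize}
Indeed, if the last two cases fail, a maximal matching covers fewer than $2k_0$ vertices, each of degree less than $k_0$. These vertices meet every edge. So $|J^+|<2k_0^2$, and the first case holds because $k\ge3k_0^2$. Since $\eta^{k_0}\le\sigma$, the lemma follows.
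\end{proof}

\subsection{Closing the loops}\label{S22}
The next statement says that the fugacity (\ref{zeta}) produces the intended density to high precision.

\begin{proposition}\label{P1}
For all $\varphi_0$ and $\theta$ allowed in Sec.~\ref{S12}, $|\langle b_0\rangle|\le\mathcal E$.
\end{proposition}

\begin{proof}
\emph{Diagrams.} A diagram is a connected simple graph $G$ whose vertices are divided into inner vertices and legs. The inner vertices induce a connected graph and include a root, which is placed at $0$. No two legs are adjacent. If $G$ has $k$ vertices, the value of the diagram is
\begin{align}\label{value}
V^{1-k}\sum_x\prod_{ij\in E}A(x_i+x_j+s_{ij})\Bigl\langle\prod_{i\ \mathrm{leg}}b_{x_i}\Bigr\rangle,
\end{align}
summed over the shifts against a product of kernels $R$, and multiplied by a prefactor. The prefactor is a constant times a power of $\varphi$ times a product $\zeta_{l_1}\zeta_{l_2}\cdots$. The order of the diagram is $l(G)+l_1+l_2+\cdots$. By translation invariance $\langle b_0\rangle=\langle\beta_0\rangle$, which is the diagram made of the root and one leg.

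\emph{One step.} Choose a leg by any fixed rule. Apply Eq.~(\ref{rule}) to it, with $F$ the product of the other legs, and take $x+s$ as its new position. This shifts all its edges by $s$, and the leg becomes inner. Now expand $\zeta$ as $\sum\zeta_l$, expand $\Theta$ by Eq.~(\ref{Theta}), and write
\begin{align}\label{taylor}
e^{-\varphi\beta}=\sum_{j=0}^{2L}\frac{(-\varphi\beta)^j}{j!}+\frac{(-\varphi\beta)^{2L+1}}{(2L)!}\int_0^1(1-t)^{2L}e^{-t\varphi\beta}\,dt.
\end{align}
In each resulting term the new inner vertex receives a factor $\zeta_l$ and $j$ new legs. It is also joined to some number $e$ of the old legs, and some of these become inner. The graph stays simple because legs were not adjacent. So each term is again a diagram.

The terms with $l=e=0$ and $j\le1$ are canceled by $-1+\varphi\beta$. In every other term the order grows by $l+e$ and the number of legs grows by at least $j-1-e$. Therefore $3\cdot\mathrm{order}+\#\mathrm{legs}$ strictly increases.

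We stop expanding a diagram when
\begin{align}\label{stop}
2\cdot\mathrm{order}+\#\mathrm{legs}>2L,
\end{align}
or when it has no legs. Terms containing the remainder of Eq.~(\ref{taylor}) satisfy Eq.~(\ref{stop}) and stop at once. By Eq.~(\ref{expo}), they are averages of diagrams with the functional $\langle\cdot\rangle_W$, where $W=e^{t\varphi}W_t$ and $|W|\le\Lambda$. The process ends after a number of steps that depends only on $L$. It gives
\begin{align}\label{split}
\langle b_0\rangle=\langle1\rangle\sum_{l=0}^L\Sigma_l(\varphi)+\text{diagrams satisfying Eq.~(\ref{stop})},
\end{align}
where $\langle1\rangle\Sigma_l$ collects the diagrams of order $l$ with no legs. The functions $\Sigma_l$ do not depend on the functional or on $\zeta_{L+1}$, and they are analytic on $\mathcal D$.

\emph{The stopped diagrams are small.} Suppose a diagram has at least $L_0$ legs. Fix the shifts and the positions of the inner vertices. Each leg is then summed against a test function, so Lemma \ref{L4} applies. The normalized sum over the inner vertices is at most $1$ because they are connected. The value is therefore $\lesssim\Lambda^2\sigma$.

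A diagram that satisfies Eq.~(\ref{stop}) and has fewer than $L_0$ legs has order greater than $L-L_0/2\ge k_0^2$. Its bracket is at most $(3\Lambda)^{L_0}$. By Lemma \ref{L2} and the bounds on $\zeta_l$, its value is $\lesssim\Lambda^{L_0}\gamma_{k_0^2}\le2\Lambda^{L_0}\sigma$. In total the stopped diagrams are $\lesssim V^{-1+\epsilon/4}$, and hence at most $\mathcal E$.

\emph{Each $\Sigma_l$ vanishes.} Consider particles on $\mathbb F_2^n$ with pair weight $1-\hbar A$ and fugacity $z/(\hbar V)$. We treat this system only as a formal power series, and use three classical identities of Mayer theory \cite{HM,Ru}.

First, the fugacity is expressed through the density by 2-connected graphs. The density equals $\varphi/(\hbar V)$ when
\[
z=\varphi\exp\Bigl(\varphi-\sum_{l\ge1}\hbar^lB_l'(\varphi)\Bigr).
\]
Make this choice. Let $\langle a_{y_1}\cdots a_{y_k}\rangle^\hbar$ be the $k$-point correlation function divided by the $k$th power of the density. Then $\langle b_y\rangle^\hbar=0$.

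Second, the truncated $k$-point function is a sum over connected graphs with $k$ fixed vertices and $j$ summed vertices. After normalization such a graph carries $\hbar^{|E|-j}$, and $|E|-j\ge k-1$. The moment $\langle b_{y_1}\cdots b_{y_k}\rangle^\hbar$ is a sum of products of truncated functions, over the partitions with no singleton. So it is a power series in $\varphi$ and $\hbar$ in which all powers of $\hbar$ are at least $k/2$.

Third, the Kirkwood-Salsburg equations hold. They are Eq.~(\ref{KSeq}) with $\hbar A$ in place of $A$ in $\Theta_x$, and with $\sum_{l\le L}\hbar^l\zeta_l+O(\hbar^{L+1})$ in place of $\zeta$.

We can therefore run the same expansion on $\langle b_0\rangle^\hbar$. Every diagram acquires the factor $\hbar^{\mathrm{order}}$, and those satisfying Eq.~(\ref{stop}) are $O(\hbar^{L+1})$. Thus
\[
0=\sum_{l\le L}\hbar^l\Sigma_l(\varphi)+O(\hbar^{L+1}).
\]
The Taylor series of each $\Sigma_l$ at $\varphi=0$ is zero, so $\Sigma_l=0$ on the connected set $\mathcal D$. Equation (\ref{split}) completes the proof.
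\end{proof}

\subsection{The entropy at a fixed number of spheres}\label{S23}
\begin{proof}[Proof of Theorem \ref{T1}]
For $\theta=0$ we have $\langle a_0\rangle=r/\varphi$. Proposition \ref{P1} thus gives $v\E|X|=\varphi(1+O(\mathcal E))$ for $0<\varphi\le cn+1$. Also $\E|X|=d\ln\Xi/d\ln z$ and $d\ln z/d\varphi=1/\varphi+1-B''$. Integrating from $0$,
\begin{align}\label{press}
v\ln\Xi=\varphi+\frac{\varphi^2}2+B-\varphi B'+O(n\varphi\mathcal E).
\end{align}
Let $\pi_m=\Pr(|X|=m)$. By the definition of $X$,
\begin{align}\label{conv}
\ln\bigl(2^{-nm}Z_n(m,d)\bigr)=\ln m!+\ln\Xi-m\ln(2^n\lambda)+\ln\pi_m.
\end{align}
Take $\varphi_0=\varphi=Nv\in[1,cn]$, so that $N\ge e^{\kappa n}$ and $\ln(2^n\lambda)=\ln N+\varphi-B'$. Stirling's formula gives
\begin{align}\label{almost}
S_n(N,d)=nN\ln2-\frac{N\varphi}2+\frac{B(\varphi)}v+\ln\bigl(\sqrt{2\pi N}\,\pi_N\bigr)+O(nN\mathcal E)+o(1).
\end{align}
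It remains to estimate $\pi_N$. Put $\bar N=\E|X|$. Equation (\ref{poinc}) gives $\Var|X|\le2\bar N$.

\emph{Case 1: $\sqrt N\mathcal E\le n^{-3}$.} Let $\hat\pi(\theta)=\E e^{\mathrm i\theta|X|}=\langle1\rangle$ and $\theta_0=N^{-1/4}$. For $|\theta|\le\theta_0$, Eq.~(\ref{ins}) and Proposition \ref{P1} give
\[
\hat\pi'(\theta)=\frac{\mathrm i\varphi_\theta}v\langle a_0\rangle=\Psi'(\theta)\hat\pi(\theta)+O(N\mathcal E),\qquad\Psi(\theta)=\frac{\mathrm i}v\int_0^\theta\varphi_t\,dt.
\]
By Eq.~(\ref{ode}), $\Psi'=\mathrm iN-s^2\theta+O(N\theta^2)$, where $s^2=N/(1+\varphi-\varphi B'')$. In particular $\operatorname{Re}\Psi'\le-s^2\theta/2$ for $0\le\theta\le\theta_0$. Solving the linear equation, we find
\[
\hat\pi(\theta)=e^{\Psi(\theta)}+O\bigl(N\mathcal E\min\{|\theta|,\ (s^2|\theta|)^{-1}\}\bigr).
\]
The integral of the error over $|\theta|\le\theta_0$ is $O(n^2\mathcal E)=o(1/s)$. Since $N/s^3\to0$, this range contributes $(1+o(1))/\sqrt{2\pi s^2}$ to the inversion integral for $\pi_N$. It contributes $O(1/s)$ to that for any $\pi_m$.

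For the remaining angles let $T=\lambda\sum_y\xi_y$. It has mean $\bar N$, and $|\nabla_yT|\le z$, so $\Var T\le2\Lambda^2\bar N$. Equation (\ref{ins}) gives $(m+1)\pi_{m+1}=\E[T\,\mathbb I(|X|=m)]$, that is,
\[
\bar N(\pi_{m+1}-\pi_m)=\E\bigl[(T-\bar N)\,\mathbb I(|X|=m)\bigr]-(m+1-\bar N)\pi_{m+1}.
\]
With $\pi_*=\max_m\pi_m$, the Cauchy-Schwarz inequality yields $\sum_m(\pi_{m+1}-\pi_m)^2\le C\Lambda^2\pi_*/N$. By Parseval's identity and Cauchy-Schwarz again,
\[
\int_{\theta_0\le|\theta|\le\pi}|\hat\pi|\,d\theta\le C\theta_0^{-1/2}\Lambda\sqrt{\pi_*/N}=C\Lambda N^{-3/8}\sqrt{\pi_*}.
\]
Hence $\pi_*\le C/s+C\Lambda N^{-3/8}\sqrt{\pi_*}$. Since $\Lambda N^{-1/8}\to0$, this gives $\pi_*=O(1/s)$, and then the last integral is $o(1/s)$. Therefore
\begin{align}\label{lclt}
\ln\bigl(\sqrt{2\pi N}\,\pi_N\bigr)=\frac12\ln(1+\varphi)+o(1).
\end{align}

\emph{Case 2: $\sqrt N\mathcal E>n^{-3}$.} Now $\sqrt N<n^3N\mathcal E$, and it suffices to show $\ln\pi_N\ge-n^{O(1)}N\mathcal E$. Use the ensemble with parameter $\varphi'=\varphi(1+n^4\mathcal E)$. By Chebyshev's inequality, it has $N\le|X|\le N+2n^4N\mathcal E$ with probability at least $1/2$. So some $N'$ in this range has probability at least $2^{-n-1}$.

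The left side of Eq.~(\ref{conv}) is nonincreasing in $m$. The first three terms on its right change by at most $n^{O(1)}N\mathcal E$ when $(N',\varphi')$ is replaced by $(N,\varphi)$. This gives the required bound. Thus Eq.~(\ref{lclt}) holds with an additional error $n^{O(1)}N\mathcal E=O(NV^{-1+\epsilon})$.

In both cases, insert Eq.~(\ref{lclt}) in Eq.~(\ref{almost}). The term $j=0$ of $B_1/v$ and the term $\frac12\ln(1+\varphi)$ add up to $\varphi/2-\varphi^2/4$. On the other hand,
\[
\binom N2\ln(1-v)=-\frac{N\varphi}2+\frac\varphi2-\frac{\varphi^2}4+o(1).
\]
This proves Eq.~(\ref{main}). Finally, $NV^{-1+\epsilon}\le n2^nV^{-2+\epsilon}$, which tends to zero when $(2-\epsilon)H(\delta)>\ln2$.
\end{proof}

\subsection{When the rings suffice}\label{S24}
\begin{proof}[Proof of Corollary \ref{C1}]
Here $\tau\le0.22$. The functions $B_l$ do not depend on $\alpha$, so we may bound them using $\alpha=1/3$. For $l\ge2$, Lemma \ref{L2} gives $B_l\lesssim\omega^2+\sigma$. By Lemma \ref{L1}(ii), $\omega^2/v$ is exponentially small. So is $\sigma/v=e^{-n(I(1/3)-2I(\tau))+o(n)}$, because $1/9>2\tau^2$. Thus $B_l/v\to0$ for $l\ge2$, and Eq.~(\ref{main}) becomes Eq.~(\ref{closed}).

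For the size of the product, use $|g(x)-x^3/3|\le x^4$ for $x\ge-1/2$. Equation (\ref{trace}) below gives $\tr P^4\le e^{\tau^4n+o(n)}$. Counting the equilateral triangles of side $d-1$ gives
\[
\liminf\frac1n\ln\tr P^3\ge2I(\tau)-\frac{1+\tau}2I\Bigl(\frac{2\tau}{1+\tau}\Bigr)\ge\frac{\tau^3}{1+\tau}-0.8\tau^4>2\tau^4.
\]
We used $x^2/2\le I(x)\le x^2/2+x^4/10$ for $0\le x\le0.37$. The logarithm of the product is therefore $-(1+o(1))\varphi^3\tr P^3/6$, which is negative and exponentially large.
\end{proof}

\section{Inhomogeneous packings}\label{S3}
A linear code is doubly even if all its weights are divisible by four. Inside such a code some of the forbidden distances never occur, which lowers the excluded volume. We use two published results.
\begin{itemize}
\item Let $8\mid m$. A doubly-even code of length $m$ and dimension $k$ that contains the all-one word $\mathbf1$ lies in exactly $\prod_{i=0}^{m/2-k-1}(2^i+1)$ doubly-even self-dual codes \cite{MST}.
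\item A graph with $M$ vertices, degrees at most $\Delta$ and codegrees at most $2^{-7}\Delta/(\ln\Delta)^7$ has an independent set of size at least $(1-o(1))M\ln\Delta/\Delta$, as $\Delta\to\infty$ \cite{CJMS}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\mathcal C$ be a uniformly random doubly-even self-dual code of length $m=n+1$. A word other than $0$ and $\mathbf1$ whose weight is divisible by four lies in $\mathcal C$ with probability $1/(2^{m/2-2}+1)$. For fixed $j$, any $j$ words that are linearly independent modulo $\mathbf1$ all lie in $\mathcal C$ with probability $O(2^{-jm/2})$.

Let $\mathcal N=\{x\in\mathbb F_2^m:0<|x|\le d-3\}$. Join two words of $\mathcal C$ when their sum is in $\mathcal N$. An independent set of this graph has minimum distance at least $d+1$. Deleting the last coordinate is injective on $\mathcal C$. So $Z_n(N,d)\ge N!\,i_N$, where $i_N$ is the number of independent sets of size $N$.

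\emph{Degrees.} Put $\rho=\delta/(1-\delta)$. Summing geometric series gives $V\sim\binom n{d-1}/(1-\rho)$ and
\[
\sum_{j\le d-3,\ 4\mid j}\binom{n+1}j\sim\binom n{d-1}\frac{\rho^2+\rho^3}{1-\rho^4}\sim\frac{\chi V}2.
\]
The degree $|\mathcal C\cap\mathcal N|$ therefore has mean $(1+o(1))\chi v2^{m/2}$. Fix a small $\epsilon>0$. With probability at least $\epsilon/3$ the degree is at most
\[
\Delta_0=(1+\epsilon)\chi v2^{m/2}=e^{n(H(\delta)-\frac12\ln2)+o(n)}.
\]

\emph{Codegrees.} Fix $0<\alpha<\delta_*$. With probability $1-o(1)$, $\mathcal C$ has no nonzero word of weight at most $\alpha m$. For $|y|>\alpha m$ put $\mathcal N_y=\mathcal N\cap(\mathcal N+y)$. By Lemma \ref{L1}(ii), in length $m$, there is $\kappa'>0$ with
\[
1+|\mathcal N_y|2^{-m/2}\le e^{-2\kappa'n}\Delta_0.
\]
For fixed $k$, there are $O(|\mathcal N_y|^j)$ $k$-tuples in $\mathcal N_y$ of rank $j$ modulo $\mathbf1$. Hence $\E|\mathcal C\cap\mathcal N_y|^k\le C(e^{-2\kappa'n}\Delta_0)^k$. Take $k>1/\kappa'$ and use Markov's inequality and a union bound over $y$. With probability $1-o(1)$, all codegrees are at most $e^{-\kappa'n}\Delta_0$. Fix a code $\mathcal C$ that satisfies both the degree and the codegree bounds.

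\emph{Counting.} Let $\Delta=\exp((1+\epsilon)^3\chi\tilde vn)$. By hypothesis $\Delta<\Delta_0$ if $\epsilon$ is small. Keep each word of $\mathcal C$ independently with probability $\Delta/\Delta_0$. By Chernoff's bound, with probability $1-o(1)$ the remaining graph has $(1+o(1))2^{m/2}\Delta/\Delta_0$ vertices, degrees at most $(1+o(1))\Delta$, and codegrees at most $2e^{-\kappa'n}\Delta+n^2$. It then has an independent set of size
\[
(1-o(1))\frac{2^{m/2}\ln\Delta}{\Delta_0}=(1-o(1))(1+\epsilon)^2\frac{\tilde vn}v\ge N.
\]
The expected number of surviving independent sets of size $N$ is $i_N(\Delta/\Delta_0)^N$, so this number is at least $1/2$. Since $N\Delta_0=2^{n/2}e^{o(n)}$,
\[
S_n(N,d)\ge N\ln\frac{N\Delta_0}{e\Delta}-\ln2=nN\Bigl(\frac12\ln2-(1+\epsilon)^3\chi\tilde v-o(1)\Bigr).
\]
Letting $\epsilon\to0$ proves Eq.~(\ref{crystal}).

Now suppose that $(1-2\chi)\tilde v>\ln2$ and $\tilde v<2H(\delta)$. Then $\chi\tilde v<(\tilde v-\ln2)/2<H(\delta)-\frac12\ln2$, so Eq.~(\ref{crystal}) applies. By Eq.~(\ref{Bbound}), the right side of Eq.~(\ref{main}) is $nN(\ln2-\tilde v/2+o(1))$. The difference is at least $\frac12nN((1-2\chi)\tilde v-\ln2-o(1))$. For $\delta=1/5$ we have $\chi=2/17$, $\frac{17}{13}\ln2<0.907$ and $2H(\delta)>1$.
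\end{proof}

\section{Conclusion}\label{S4}
For odd diameter and densities up to a small multiple of $n$ times the GV bound, the loop corrections to the Bethe entropy form a controlled expansion. When $\delta>\delta_*$, finitely many terms determine the number of packings within a factor $1+o(1)$. For the parameters of Theorem \ref{T2}, the same liquid ceases to describe the equilibrium before its entropy reaches zero. Its loop corrections remain exponentially small per sphere there. Their smallness therefore does not exclude inhomogeneous states of higher entropy.

These results do not decide whether the GV rate is optimal. We have not optimized $c$ or located the transition, and we do not claim that the doubly-even packings dominate beyond it. An asymptotic count for $\delta\le\delta_*$ would require summing the diagrams in which two vertices nearly coincide. The case of even diameter would require an expansion around the state with broken parity.

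\appendix

\section{The excluded ball: spectrum, overlaps and resolvent}\label{app1}
We prove the three parts of Lemma \ref{L1}.

(i) By Eq.~(\ref{mu}), $V\mu_j$ is the Krawtchouk polynomial of degree $d-1$ for length $n-1$, evaluated at $j-1$. In the variable $u=n+1-2j$ these polynomials satisfy
\[
(i+1)K_{i+1}=uK_i-(n-i)K_{i-1}.
\]
Their leading coefficients are positive. The zeros of $K_{d-1}$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(n-i)}$, $1\le i\le d-2$. So they satisfy $|u|\le2\sqrt{d(n-d)}$.

The degree $d-1$ is even, so $\mu_j$ can be negative only in this range. There $\binom nj\ge\exp(n\ln2-nI(\sqrt{1-\tau^2})-o(n))$. Since $\binom nj\mu_j^2\le\tr P^2=1/v$, a negative eigenvalue satisfies
\[
\frac1n\ln\mu_j^2\le I(\tau)+I\bigl(\sqrt{1-\tau^2}\bigr)-\ln2+o(1).
\]
The limit is negative because $I(x)<x^2I(1)=x^2\ln2$ for $0<x<1$.

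(ii) For $0<u\le1$ we have $A(x)A(x+y)\le u^{(|x|+|x+y|)/2-d}$. Summing over $x$,
\[
V\omega(y)\le u^{-d}(1+u)^{n-|y|}(2\sqrt u)^{|y|}.
\]
The right side is nonincreasing in $|y|$. Evaluate it at $|y|=\alpha n$, with $u/(1+u)=(\delta-\alpha/2)/(1-\alpha)$. This gives
\[
\limsup\frac1n\ln\omega\le I(\tau)-(1-\alpha)I\Bigl(\frac\tau{1-\alpha}\Bigr)<-\frac\alpha{1-\alpha}I(\tau).
\]

(iii) By (i), $\operatorname{Re}(1+\varphi\mu_j)\ge1/2$ in the stated domain. So $R$ is analytic there and has operator norm at most $2$. Let $\delta_n=(d-1)/n$. The standard bound $\binom n{d-1}\ge e^{nH(\delta_n)}/(n+1)$ gives $P(x)\le(n+1)\delta_n^{|x|}(1-\delta_n)^{n-|x|}$ for all $x$. Therefore
\begin{align}\label{trace}
\tr P^k\le(n+1)^k\bigl(1+(1-2\delta_n)^k\bigr)^n.
\end{align}
Choose $k=O(\ln n)$ with $(1-2\delta_n)^{2k}\le1/n$, and write
\[
R=\sum_{i<k}(-\varphi P)^i+(-\varphi P)^kR.
\]
Each kernel $P^i$ has $\ell^1$ norm $1$. By Cauchy-Schwarz, the kernel $P^kR$ has $\ell^1$ norm at most $2(\tr P^{2k})^{1/2}\le2\sqrt e\,(n+1)^k$. The total is $e^{O(\ln^2n)}$.

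\section{The Poincar\'e inequality}\label{app2}
We follow the Bochner argument of Refs.~\cite{BCDP,KKO}; see also Ref.~\cite{GJMPPS}. The birth-and-death generator
\[
\mathcal Lf=\lambda\sum_y\xi_y\nabla_yf+\sum_{y\in X}\bigl(f(X\setminus y)-f(X)\bigr)
\]
is irreducible and reversible. Its Dirichlet form is $\mathcal Q(f,f')=-\E[f\mathcal Lf']=\lambda\sum_x\E\,\xi_x\nabla_xf\,\nabla_xf'$.

Let $\mathcal L^x$ be the same generator with births forbidden at distance less than $d$ from $x$. It is reversible for the law of $X$ conditioned on $\xi_x=1$. On this event, direct substitution gives
\[
\nabla_x\mathcal Lf=\mathcal L^x\nabla_xf-\nabla_xf-\lambda\sum_yA(x+y)\xi_y\nabla_yf.
\]
Multiply by $-\lambda\xi_x\nabla_xf$, sum over $x$ and take expectations. The term with $\mathcal L^x$ is nonnegative. By Lemma \ref{L1}(i),
\[
\E(\mathcal Lf)^2\ge\mathcal Q(f,f)+\lambda^2\E\sum_{x,y}A(x+y)\,\xi_x\nabla_xf\,\xi_y\nabla_yf\ge(1-ze^{-\kappa n})\mathcal Q(f,f).
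\]
Since $ze^{-\kappa n}\le1/2$, every nonzero eigenvalue of $-\mathcal L$ is at least $1/2$. This is Eq.~(\ref{poinc}).

\end{document}
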